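# Detecting rare and faint signals under arbitrary unknown dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ independent replicates of $p$ responses, with $\log p=o(n)$. Each response follows a smooth parametric model with its own nuisance parameter in a compact set, and the joint distribution is not modeled. Signals of order $\sqrt{(\log p)/n}$ occur at sparse random positions. They may come with any change of dependence that leaves the bivariate distributions asymptotically unchanged.

We construct a single randomized test whose type I error tends to zero uniformly over all joint distributions. Under every dependence structure, the test is consistent above the Ingster–Donoho–Jin boundary, with signal strength measured by a regularized *additive information*. No test improves on this boundary if the pairwise maximal correlations are summable in some ordering, possibly after conditioning on latent factors that satisfy a compactness condition. The additive information can exceed, by an arbitrarily large factor, the information obtained from linear transformations of the maximum likelihood estimators.

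*Key words and phrases.* Detection boundary, generalized linear model, marginal model, semiparametric information, U-statistic, unknown copula.

## 1. Introduction

An RNA-seq analysis fits a regression model to each gene, but it rarely fits a model to the dependence among genes. That dependence can be strong and nonlinear, and a treatment can alter it. We ask how faint a collection of rare treatment effects can be detected when only the marginal models are trusted.

Qiu, Chen and Nettleton (2018), henceforth QCN, approached this problem by thresholding marginal maximum likelihood estimators (MLEs). Their test reaches the boundary of Ingster (1997) and Donoho and Jin (2004), with signal strength measured by marginal Fisher information. They assume exponential $\rho$-mixing, $\log p=o(n^{1/3})$ and an accurate centering of the statistic. Their lower bounds are for independent responses. After their Theorem 4, they observe that dependence may lower the optimal boundary, and conjecture that a preliminary transformation of the data would attain it.

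We study the dependent case for replicated designs with $\log p=o(n)$, randomly placed signals and smooth marginal models. There are three main results.

1. One test has vanishing type I error under *every* joint distribution with null margins (Theorem 1).
2. Under *every* dependence structure, this test is consistent above the classical boundary, expressed in regularized additive information (Theorem 2). In particular, no dependence structure has a worse boundary than independence.
3. The boundary is optimal at each dependence structure in a class that contains the $\rho$-mixing laws of QCN and many latent factor models (Theorem 3).

A preliminary transformation therefore does lead to optimality, although we follow it with a different thresholding statistic from that of QCN. The transformation is additive and generally nonlinear. It uses features of the other responses that their MLEs discard.

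The closest earlier work is Hall and Jin (2010). For Gaussian noise whose covariance decays away from the diagonal, they showed that a linear transformation multiplies signal strength by a diagonal entry of the precision matrix. Cai, Liu and Xia (2014) and Chen, Li and Zhong (2019) used estimated precision matrices under structural assumptions. Cai and Wu (2014) and Kotekal (2021) obtained non-Gaussian boundaries for independent observations and a simple null. Additive projections describe efficient estimation with known margins [Bickel, Ritov and Wellner (1991)] and underlie the ACE algorithm [Breiman and Friedman (1985)]. To our knowledge, they have not been linked to detection boundaries.

Our construction adapts several known devices. The transformation is related to node-wise Lasso regression [Zhang and Zhang (2014)]. An energy increment argument, of the type used by Frieze and Kannan (1999), shows that its residuals are nearly uncorrelated with no assumption on the data. An entropy penalty prevents it from subtracting one signal from another, in the spirit of information bounds on selection bias [Russo and Zou (2016)]. We then screen on one subsample and test on another [Wasserman and Roeder (2009)]. The last step uses the U-statistics of He et al. (2021), with order proportional to $\log p$.

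Section 2 sets up the problem and Section 3 defines the additive information. Sections 4 and 5 construct the test. Section 6 gives the lower bound, and Section 7 states what is left open. All proofs are in the Appendix.

## 2. Models and hypotheses

We observe $n$ independent copies of a vector $(y_1,\dots,y_p)$. A copy is one replicate of a fixed design, and $y_j$ collects the measurements of response $j$ in that replicate. It takes values in a standard Borel space. Throughout,
$$p\to\infty,\qquad \delta=\sqrt{2(\log p)/n}\to0 .$$

The law of $y_j$ belongs to a known family $\{P_\theta\}$, where $\theta=(\psi,\lambda)$. The parameter $\psi\in\mathbb R^d$ is of interest, and is $D\beta_j$ in the notation of QCN. The nuisance parameter $\lambda$ lies in a known compact set $\Lambda$, and may be absent.

**A1.** For $\theta$ in an open set containing $\{0\}\times\Lambda$, $P_\theta$ has a positive density $f_\theta$ with respect to a measure $\nu$. There are scores $\dot\ell_\theta$ such that, uniformly on compact sets,
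$$\mathrm E_\theta\big(f_{\theta+t}/f_\theta-1-t'\dot\ell_\theta\big)^2=o(|t|^2).$$
The map $\theta\mapsto\dot\ell_\theta\sqrt{f_\theta}$ is continuous in $L^2(\nu)$, the Fisher information is nonsingular, and $\lambda\mapsto P_{(0,\lambda)}$ is one-to-one on $\Lambda$.

For designs of full rank, A1 holds in normal, binomial, Poisson and negative binomial regression, including the cases of unknown variance or dispersion.

Fix nested partitions $\mathcal C_1,\mathcal C_2,\dots$ that generate the $\sigma$-field of the sample space up to null sets. The partition $\mathcal C_K$ has at most $K$ cells, each of positive measure.

**The null hypothesis.** Let $H_0$ consist of all joint laws $\mathbb Q$ whose margins belong to $\{P_{(0,\lambda)}:\lambda\in\Lambda\}$. For a test $\varphi$, put
$$\mathrm{Err}_{\rm I}(\varphi)=\sup_{\mathbb Q\in H_0}\mathbb Q^n(\varphi\text{ rejects}).$$

**The alternative.** Let $\mathbb P\in H_0$ be a reference law with margins $P_j=P_{(0,\lambda_j)}$. Let $r_1,\dots,r_p\in\mathbb R^d$ be uniformly bounded. Both $\mathbb P$ and the $r_j$ are unknown and may vary with $n$. Each index belongs to the signal set $S$ independently with probability $p^{-\kappa}$, where $\kappa\in(0,1)$.

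A law $\mathbb Q$ is *$\zeta$-close* to $\mathbb P$ if
$$\big|\mathbb Q(y_j\in A,\ y_l\in A')-\mathbb P(y_j\in A,\ y_l\in A')\big|\le\zeta$$
for all $j,l$, all $K\le1/\zeta$ and all $A,A'\in\mathcal C_K$. Let $H_a(S,\zeta)$ consist of the laws that are $\zeta$-close to $\mathbb P$ and have margins
$$P_{(\psi_j,\lambda_j')},\qquad \psi_j=\delta r_j\mathbf I(j\in S),\quad \lambda'_j\in\Lambda .$$
Define
$$\mathrm{Err}_{\rm II}(\varphi,\zeta)=\mathrm E_S\sup_{\mathbb Q\in H_a(S,\zeta)}\mathbb Q^n(\varphi\text{ accepts}).$$

Thus the joint law is chosen after the signals have been placed. Closeness to $\mathbb P$ only keeps the pairwise dependence from being rearranged around them. Without such a restriction, all the signal-bearing responses could be copies of a single response.

The classical detection boundary is
$$\mathrm{DB}(\kappa)=\begin{cases}(\kappa-1/2)_+,&0<\kappa\le3/4,\\ (1-\sqrt{1-\kappa})^2,&3/4<\kappa<1.\end{cases}$$

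## 3. Additive information

Write $\dot\ell_{\psi,l}$ and $\dot\ell_{\lambda,l}$ for the two parts of the score at $(0,\lambda_l)$. Let $\mathcal H_l$ be the space of functions in $L^2(P_l)$ that have mean zero and are orthogonal to $\dot\ell_{\lambda,l}$. The *additive information* for a signal $r$ at position $j$ is
$$\mathcal I_j(r)=\sup_{g_l\in\mathcal H_l}\Big[\,2\,\mathrm E_{\mathbb P}\{g_j(y_j)\,r'\dot\ell_{\psi,j}(y_j)\}-\mathrm E_{\mathbb P}\Big\{\sum_{l=1}^p g_l(y_l)\Big\}^2\Big]. \tag{3.1}$$

Additive statistics appear because the margins determine their expectations, whatever happens to the dependence. To first order, $2\mathcal I_j(r)\log p$ is the largest squared signal to noise ratio that they achieve against this one signal.

The *regularized* information $\mathcal I_j^K(r)$ is the same supremum over $\mathcal C_K$-measurable functions with $\sum_l\|g_l\|_\infty\le K$. It increases to $\mathcal I_j(r)$ as $K\to\infty$. Indeed, step functions are dense in $L^2(P_l)$, and hence in its closed subspace $\mathcal H_l$ of finite codimension.

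Two familiar quantities arise by restricting (3.1).

- Setting $g_l=0$ for $l\ne j$ gives $r'\tilde I(\lambda_j)r$, where $\tilde I$ is the efficient marginal information for $\psi$. This is the standardized signal strength of QCN.
- Taking each $g_l$ to be linear in the efficient marginal score gives $\mathcal I_j^{\rm lin}(r)=r'\Omega_{jj}r$. Here $\Omega$ is the inverse asymptotic covariance matrix of the normalized MLEs of $\psi_1,\dots,\psi_p$, when it exists. This is the strength produced by the transformation of Hall and Jin (2010).

**Proposition 1.** *Suppose that the responses are scalar with a continuous distribution, $d=1$, there is no nuisance parameter, and the Fisher information is one. Let $\mathbb P$ have a Gaussian copula with nonsingular correlation matrix $\Sigma$. Expand the score as $\sum_{k\ge1}c_kH_k$ in orthonormal Hermite polynomials of the underlying normal variable. With $\Sigma^{\circ k}$ denoting the entrywise power,*
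$$\mathcal I_j(1)=\sum_{k\ge1}c_k^2\big[(\Sigma^{\circ k})^{-1}\big]_{jj},\qquad \mathcal I^{\rm lin}_j(1)=\Big[\Big(\sum_{k\ge1}c_k^2\,\Sigma^{\circ k}\Big)^{-1}\Big]_{jj}.$$
*For exponential responses with mean $e^\psi$, arranged in independent pairs with copula correlation $\varrho$, the ratio $\mathcal I_j(1)/\mathcal I_j^{\rm lin}(1)$ tends to infinity as $\varrho\downarrow-1$.*

## 4. Transforming the responses

For a given $K$, let $\mathbf 1(y)$ be the vector of cell indicators of $\mathcal C_K$, and let $\pi(\theta)=\mathrm E_\theta\mathbf 1(y)$. To simplify notation, we write as if there were exactly $K$ cells. The Appendix shows that for all $K$ at least some $K_0$, the derivative of $\pi$ has full column rank on $\{0\}\times\Lambda$, and
$$|\pi(0,\lambda)-\pi(0,\lambda')|\ge c_K|\lambda-\lambda'|,\qquad \lambda,\lambda'\in\Lambda, \tag{4.1}$$
with $c_K>0$. Let $\Pi(\lambda)$ be the orthogonal projection onto the complement of the column space of $\partial_\lambda\pi(0,\lambda)$. Put $G(\lambda)=\Pi(\lambda)\partial_\psi\pi(0,\lambda)$.

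A *tuning vector* consists of integers $K\ge K_0$ and $B\ge1$, a rational vector $u\in\mathbb R^d$, and rational numbers $\alpha,s\in(0,1)$ and $\varepsilon\in(0,1/100]$. It does not depend on $n$. Set
$$\eta=\tfrac12e^{-2/\varepsilon^4},\qquad V=1+\sup_{\lambda\in\Lambda}\frac{|G(\lambda)u|^2}{\alpha^2},\qquad \tau=\frac{(\varepsilon\eta/24)^2}{V}.$$
Split the replicates into a pilot sample of size $m=\lceil\varepsilon n\rceil$, a screening sample of size $n_1=n-2m$, and a testing sample of size $m$.

Let $\hat\lambda_l\in\Lambda$ minimize the distance from $\pi(0,\lambda)$ to the pilot cell frequencies of response $l$. For a replicate, define $X\in\mathbb R^{pK}$ by its blocks
$$X_l=\Pi(\hat\lambda_l)\{\mathbf 1(y_l)-\pi(0,\hat\lambda_l)\}+\alpha\,\omega_l,$$
where the entries of the $\omega_l$ are independent random signs, drawn anew for each replicate. Let $\hat\Gamma$ be the pilot average of $XX'$ with the signs integrated out, so that $\hat\Gamma\succeq\alpha^2I$. Let $\hat b_j$ have $j$th block $G(\hat\lambda_j)u$ and all other blocks zero. Put
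$$\hat f_j(a)=2a'\hat b_j-a'\hat\Gamma a,\qquad \hat v_j(B)=\max_{|a|_1\le B}\hat f_j(a).$$
Then $0\le\hat v_j(B)\le V$.

Every vector with $|a|_1\le B$ has the form $a(w)=B(w^+-w^-)$ for a probability vector $w=(w^+,w^-)$ of length $2pK$. Let $\hat w_j$ maximize the concave function
$$\hat f_j\{a(w)\}-\frac{\tau}{\log(2pK)}\sum_i w_i\log w_i , \tag{4.2}$$
and put $\hat a_j=a(\hat w_j)$, with blocks $\hat a_{jl}$.

We keep the responses for which doubling $B$ gains almost nothing:
$$\hat J=\{j:\ \hat v_j(B)\ge\varepsilon,\ \ \hat v_j(2B)\le\hat v_j(B)+\tau\}.$$
For $j\in\hat J$, the transformed response is
$$T_j=\hat a_j'X/\hat\sigma_j,\qquad \hat\sigma_j^2=\hat a_j'\hat\Gamma\hat a_j .$$

**Lemma 1.** *Assume A1 and fix a tuning vector. Let the data have any joint law with margins $P_{(\psi_l,\lambda'_l)}$, where $\lambda'_l\in\Lambda$ and $\max_l|\psi_l|=O(\delta)$. There are a constant $M$ and a pilot event of probability tending to one on which the following hold for all $j\in\hat J$:*

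(i) *$\hat\sigma_j^2\ge\varepsilon/2$, $|T_j|\le M$ and $\mathrm ET_j^2=1+o(1)$;*

(ii) *$|\mathrm ET_jT_l|>\eta$ for at most $M$ indices $l\in\hat J$;*

(iii) *$\mathrm ET_j=\hat\sigma_j^{-1}\sum_l\hat a_{jl}'G(\hat\lambda_l)\psi_l+o(\delta)$.*

*The expectations refer to a new replicate, given the pilot sample. All bounds are uniform in $j$ and in the joint law.*

Part (ii) resembles the uniformly decreasing dependence condition of Gao and Stoev (2020). Here it is a consequence of the transformation, and it holds even if all the original responses are identical.

## 5. Multi-level thresholding test

Correlations of size $\eta$ and biases of size $o(\delta)$ remain after the transformation. Accumulated over $p$ responses, they can invalidate an ordinary thresholding statistic. We suppress both by raising them to a power of order $\log p$.

Let $k=2\lceil\varepsilon^4(\log p)/2\rceil$. From the screening sample compute $Z_j=n_1^{-1/2}\sum_iT_{ij}$. From the testing sample compute
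$$U_j=\binom mk^{-1/2}\sum_{i_1<\dots<i_k}T_{i_1j}\cdots T_{i_kj}.$$
The single-level test rejects $H_0$ when
$$\sum_{j\in\hat J}U_j\,\mathbf I\big(Z_j>\sqrt{2s\log p}\big)>p^{(1-s)/2+\varepsilon}. \tag{5.1}$$

**Lemma 2.** *Consider i.i.d. vectors with at most $p$ coordinates $T_j$, satisfying the bounds on $T_j$ in Lemma 1(i) and (ii). Suppose that $\mu_j=\mathrm ET_j=O(\delta)$ uniformly in $j$.*

(i) *The indices with $|\mu_j|\le\eta\delta$ contribute $o_P(p^{(1-s)/2+\varepsilon})$ to the sum in (5.1).*

(ii) *Suppose that $r>0$ and*
$$1-\kappa-(\sqrt s-\sqrt r)_+^2>(1-s)/2. \tag{5.2}$$
*There is $\varepsilon_0>0$, depending only on $(\kappa,r,s)$, with the following property for $\varepsilon\le\varepsilon_0$. If $|\mu_j|>\eta\delta$ for at most $p^{1-\kappa+2\varepsilon}$ indices, and $\mu_j\ge\sqrt r\,\delta$ for at least $p^{1-\kappa-o(1)}$ indices, then (5.1) holds with probability tending to one.*

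Enumerate the countably many tuning vectors, and call their tests $\varphi_1,\varphi_2,\dots$. Let $N_n$ be the largest $N\le\log n$ such that $\sum_{i\le N}\mathrm{Err}_{\rm I}(\varphi_i)\le1/N$, or zero if there is none. The *multi-level test* $\varphi^*$ rejects when one of $\varphi_1,\dots,\varphi_{N_n}$ rejects. It does not depend on $\mathbb P$, $\kappa$ or the $r_j$.

**Theorem 1.** *Under A1 and $\log p=o(n)$, $\mathrm{Err}_{\rm I}(\varphi^*)\to0$.*

**Theorem 2.** *Assume A1 and $\log p=o(n)$, and let the reference laws $\mathbb P\in H_0$ be arbitrary. Suppose that there are fixed $K$ and $r_*>\mathrm{DB}(\kappa)$ such that*
$$\mathcal I_j^K(r_j)\ge r_*\quad\text{for at least }p^{1-o(1)}\text{ indices }j .$$
*Then $\mathrm{Err}_{\rm II}(\varphi^*,\zeta_n)\to0$ for every sequence $\zeta_n\to0$.*

**Corollary 1.** *Theorem 2 remains true with $r_j'\tilde I(\lambda_j)r_j$ in place of $\mathcal I^K_j(r_j)$.*

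For replicated designs, the boundary obtained by QCN is therefore attainable with no mixing condition and no centering condition, whenever $\log p=o(n)$.

## 6. The optimal detection boundary

The lower bound uses the following condition on the reference laws. The test does not use it.

**A2.** The $\lambda_j$ lie in a fixed compact subset of the interior of $\Lambda$. There are an ordering of the responses and a latent variable $F$ such that:

(i) given $F$, the maximal correlation between $y_j$ and $y_l$ is at most $\rho(|j-l|)$, for a fixed summable sequence $\rho$;

(ii) for each cell $A$ and each $c>0$, the variables $\mathbb P(y_l\in A\mid F)$, $l\le p$, can be covered by a number of $L^2$ balls of radius $c$ that is bounded in $p$.

Part (ii) is automatic if $F$ has a bounded number of values, as with batch labels. With $F$ constant, part (i) follows from the mixing condition A3 of QCN, because maximal correlation tensorizes over independent units [Witsenhausen (1975)].

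**Theorem 3.** *Assume A1, A2 and $\log p=o(n)$. Suppose that there is $r^*\in[0,\mathrm{DB}(\kappa))$ such that, for each fixed $K$,*
$$\mathcal I_j^K(r_j)\le r^*\quad\text{for all but }o(p^\kappa)\text{ indices }j .$$
*Then for every $\zeta>0$, and hence also for some sequence $\zeta=\zeta_n\to0$,*
$$\inf_\varphi\{\mathrm{Err}_{\rm I}(\varphi)+\mathrm{Err}_{\rm II}(\varphi,\zeta)\}\to1 .$$

The infimum includes tests that know $\mathbb P$. The proof uses a single null law that is $\zeta$-close to $\mathbb P$, so the bound does not result from demanding validity at remote dependence structures.

For a product law, $\mathcal I_j(r)=r'\tilde I(\lambda_j)r$. Theorem 3 and Corollary 1 thus show that independence is least favorable. For the paired responses of Proposition 1, $\mathcal I_j^K\uparrow\mathcal I_j$ uniformly in $j$ and $p$, so the exact boundary is given by $\mathcal I_j$. Regularization also disappears in the stationary case.

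**Corollary 2.** *Assume A1, A2 and $\log p=o(n)$. Suppose that, after a permutation, $\mathbb P$ is the law of $p$ consecutive terms of a fixed stationary sequence, and that $r_j=r$ for all $j$. Let $\mathcal I(r)\in[0,\infty]$ be (3.1) for the two-sided sequence, with finitely many nonzero $g_l$.*

(i) *If $\mathcal I(r)>\mathrm{DB}(\kappa)$, both errors of $\varphi^*$ tend to zero, for every $\zeta_n\to0$.*

(ii) *If $\mathcal I(r)<\mathrm{DB}(\kappa)$, the conclusion of Theorem 3 holds.*

For example, take the margins of Proposition 1 and an AR(1) copula with coefficient $\varrho\in(-1,1)$. The exact boundary is
$$r^2\sum_{k\ge1}c_k^2\,\frac{1+\varrho^{2k}}{1-\varrho^{2k}}=\mathrm{DB}(\kappa).$$

## 7. Limitations and extensions

Theorems 1 and 2 allow all dependence structures, but we prove optimality at a given structure only under A2. We do not know whether A2 can be removed from Theorem 3.

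Our sampling unit is a whole replicate. The least favorable laws are joint laws for replicates, and they need not make the units within a replicate independent. Designs without replication, which QCN allow, are not covered.

Finally, the results are asymptotic. Each single-level test requires only concave maximizations and elementary symmetric polynomials, but its constants were chosen for the proofs. We make no claim about small samples.

## Appendix

Constants may depend on the marginal model and on fixed tuning parameters. They do not depend on $n$ or $j$.

**Consequences of A1.** The vector $\pi(\theta)$ is continuously differentiable, and its entries are bounded below on compact sets.

The Fisher information of $\mathbf 1(y)$ is the variance of $\mathrm E_\theta(\dot\ell_\theta\mid\mathcal C_K)$. It is continuous in $\theta$, and it increases to the full information by martingale convergence. By Dini's theorem, the convergence is uniform on compact sets. For large $K$, its smallest eigenvalue on $\{0\}\times\Lambda$ is therefore bounded below, uniformly in $K$.

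This gives the rank assertion of Section 4, and also (4.1) for nearby pairs $\lambda,\lambda'$. The remaining pairs form a compact set, covered by the increasing open sets on which $\mathcal C_K$ distinguishes the two laws. One $K$ therefore distinguishes them all, which proves (4.1).

Dini's theorem applied to $\mathrm E_\theta(|\dot\ell_\theta|-c)_+^2$ as $c\to\infty$ also shows that the squared scores are uniformly integrable on compact sets.

**Proof of Proposition 1.** Expand $g_l=\sum_ka_{lk}H_k$ and write $a_k=(a_{lk})_{l\le p}$. By the orthogonality of Hermite polynomials, the objective in (3.1) is
$$\sum_k\big(2c_ka_{jk}-a_k'\Sigma^{\circ k}a_k\big).$$
Maximizing each term gives the first formula. The covariance matrix of the scores is $\sum_kc_k^2\Sigma^{\circ k}$, which gives the second.

For pairs, the formulas become $\sum_kc_k^2/(1-\varrho^{2k})$ and $1/(1-R^2)$, where $R=\sum_kc_k^2\varrho^k$. The first diverges as $\varrho\downarrow-1$. For exponential margins, $R$ tends to $\mathrm{Cov}\{\log U,\log(1-U)\}=1-\pi^2/6$, with $U$ uniform. So the second stays bounded. $\square$

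**Proof of Lemma 1.** Use the event on which all univariate and bivariate pilot cell frequencies are within $\delta/\sqrt\varepsilon$ of their expectations. By Hoeffding's inequality, it fails with probability at most $2p^2K^2p^{-4}$.

On this event, (4.1) gives $\max_l|\hat\lambda_l-\lambda_l'|=O(\delta)$. Also, every entry of $\hat\Gamma-\mathrm EXX'$ is $O(\delta)$. Expanding $\pi$ at $(0,\hat\lambda_l)$, and using that $\Pi(\hat\lambda_l)$ annihilates the nuisance derivative, gives
$$\mathrm EX_l=G(\hat\lambda_l)\psi_l+o(\delta). \tag{A.1}$$

Let $j,l\in\hat J$. The entropy term in (4.2) lies in $[0,\tau]$, so
$$\hat f_j(\hat a_j)\ge\hat v_j(B)-\tau\ge\max\{\varepsilon-\tau,\ \hat v_j(2B)-2\tau\}. \tag{A.2}$$
In particular, $\hat\sigma_j^2\le2\hat a_j'\hat b_j\le2\sqrt V\hat\sigma_j$, and so $\hat\sigma_j^2\le4V$.

For $|t|\le1$ we have $|\hat a_j+t\hat a_l|_1\le2B$. Hence (A.2) yields
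$$2t\,\hat a_l'(\hat b_j-\hat\Gamma\hat a_j)-t^2\hat\sigma_l^2=\hat f_j(\hat a_j+t\hat a_l)-\hat f_j(\hat a_j)\le2\tau .$$
Taking $t=\pm\sqrt{\tau/V}$, we obtain
$$|\hat a_l'\hat b_j-\hat a_l'\hat\Gamma\hat a_j|\le3\sqrt{\tau V}=\varepsilon\eta/8. \tag{A.3}$$

With $l=j$, this gives $\hat\sigma_j^2\ge\hat f_j(\hat a_j)-\varepsilon\eta/4\ge\varepsilon/2$. The entries of $X$ are bounded and $|\hat a_j|_1\le B$, so (i) follows. Then (A.1) gives (iii).

For large $n$, (A.3) also gives
$$|\mathrm ET_jT_l|\le(2/\varepsilon)|\hat a_l'\hat b_j|+\eta/2 .$$
The vectors $\hat b_j$ have disjoint supports, so $\sum_j|\hat a_l'\hat b_j|\le B\max_j|\hat b_j|_\infty=O(1)$. For each $l$, only a bounded number of these terms can exceed $\varepsilon\eta/4$. This proves (ii). $\square$

The proof of Lemma 2 uses an elementary inequality.

**Lemma 3.** *Let $x_1,\dots,x_m\in[-M,M]$ have power sums $Q_i=\sum_hx_h^i$ and elementary symmetric polynomials $e_i$. If $k\le m$ is even, $Q_1^2\ge8kQ_2$ and $|Q_1|\ge4kM>0$, then $e_k\ge(Q_1/2)^k/k!$.*

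*Proof.* Put $c_h=h!\,e_h/Q_1^h$, so that $c_0=c_1=1$. Newton's identities give
$$c_h=c_{h-1}+\sum_{i=2}^h(-1)^{i-1}\frac{(h-1)!}{(h-i)!}\frac{Q_i}{Q_1^i}\,c_{h-i}.$$
We show by induction that $c_h\ge c_{h-1}/2$ for $h\le k$. The induction hypothesis gives $0<c_{h-i}\le2^{i-1}c_{h-1}$. Since $|Q_i|\le M^{i-2}Q_2$, the sum above has absolute value at most
$$c_{h-1}\frac{2kQ_2}{Q_1^2}\sum_{i\ge0}\Big(\frac{2kM}{|Q_1|}\Big)^i\le\frac{c_{h-1}}2 .\qquad\square$$

**Proof of Lemma 2.** Call $j$ *screened* if $Z_j>\sqrt{2s\log p}$. The screened set is independent of the $U_j$. Put $\xi_j=Z_j-\sqrt{n_1}\mu_j$. Since the $T_j$ are bounded and $\log p=o(n)$,
$$\mathrm Ee^{z\xi_j}\le\exp\{z^2/2+o(\log p)\}\qquad\text{for }|z|=O(\sqrt{\log p}). \tag{A.4}$$
So for $c\ge0$, an index with $\mu_j\le c\delta$ is screened with probability at most $p^{-s+2c+o(1)}$.

Counting pairs of $k$-subsets by their overlap gives
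$$\mathrm EU_jU_l=\sum_{i=0}^k\binom ki\binom{m-k}i(\mathrm ET_jT_l)^{k-i}(\mu_j\mu_l)^i .$$
Using $\binom{m-k}{i}\le m^i/i!$ and $x^i/i!\le t^ie^{x/t}$, we get, for every $t>0$,
$$|\mathrm EU_jU_l|\le\big(|\mathrm ET_jT_l|+t\big)^k\exp(m|\mu_j\mu_l|/t). \tag{A.5}$$

*Step 1: means at most $\eta\delta$ in absolute value.* Take $t=\eta$ in (A.5). The exponential factor is at most $p^\eta$. If $|\mathrm ET_jT_l|\le\eta$, the bound is at most $(2\eta)^kp^\eta\le p^{-1}$. For each $j$, at most $M$ indices $l$ remain, and for them the bound is $O(p^{\varepsilon^4+\eta})$.

The expected number of screened indices in this class is at most $p^{1-s+2\eta+o(1)}$. Conditioning on the screened set shows that their contribution has second moment at most $p^{1-s+\varepsilon^4+3\eta+o(1)}$. Since $\varepsilon^4+3\eta<\varepsilon$, this proves (i).

*Step 2: means with $\eta\delta<|\mu_j|\le\varepsilon\delta$.* Taking $t=1$ in (A.5) gives $\mathrm E|U_j|\le p^\varepsilon$ for large $n$. The expected absolute contribution of these indices is therefore at most $p^{1-\kappa-s+5\varepsilon+o(1)}$.

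*Step 3: means with $|\mu_j|>\varepsilon\delta$.* Put $x_j=m\mu_j^2$. For large $n$, $x_j\ge100k$. Define $u_j=\{x_j/(16k)\}^{k/2}\ge1$. By Bernstein's inequality, except with probability $e^{-x_j/9}$, the testing sample satisfies
$$\Big|\sum_iT_{ij}\Big|\ge m|\mu_j|/2,\qquad \sum_iT_{ij}^2\le2m .$$
Lemma 3 then applies, because $x_j\ge64k$ and $m|\mu_j|/k\to\infty$. It gives
$$U_j\ge(x_j/16)^{k/2}/\sqrt{k!}\ge u_j .$$

Taking $t=x_j/k$ in (A.5) gives $\mathrm EU_j^2\le(2ex_j/k)^k\le100^ku_j^2$. By the Cauchy–Schwarz inequality,
$$\mathrm E(u_j-U_j)_+\le2\cdot10^ke^{-x_j/18}u_j=o(u_j),$$
uniformly in $j$. Sum this over the screened indices of the class and apply Markov's inequality conditionally. With probability tending to one, their contribution is at least $\frac12\sum u_j$, and hence at least half their number.

*Step 4: enough signals are screened.* The graph of pairs with $|\mathrm ET_jT_l|>\eta$ has bounded degree. We can therefore choose a set $S_1$ of $p^{1-\kappa+o(1)}$ indices with $\mu_j\ge\sqrt r\delta$ that contains no such pair. Put
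$$t=\big(\sqrt s-\sqrt{r(1-2\varepsilon)}+2\varepsilon\big)_+,\qquad z=t\sqrt{2\log p}.$$
For small $\varepsilon$, (5.2) gives $t^2<1-\kappa$, and $S_1$ lies in the class of Step 3.

We compare $\Psi(\xi)=\log\sum_{j\in S_1}e^{z\xi_j}$ with the free energy of a random energy model, by the Lindeberg method as in Chatterjee (2005). Let $\xi_j^0$ be independent normalized sums of $n_1$ random signs. Binomial moderate deviations give $P(\xi_j^0\ge z)=p^{-t^2+o(1)}$. With probability tending to one, $p^{1-\kappa-t^2+o(1)}$ of these variables are thus at least $z$. Also, $\Psi(\xi^0)\ge z\xi^0_j$ for any fixed $j$. It follows that
$$\mathrm E\Psi(\xi^0)\ge\{1-\kappa+t^2-o(1)\}\log p .$$

The absolute second partial derivatives of $\Psi$ sum to at most $2z^2$, and the third to at most $6z^3$. The covariance matrix of $(T_j)_{j\in S_1}$ differs entrywise from the identity by at most $\eta+o(1)$. Replacing the $n_1$ bounded summands one at a time gives
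$$|\mathrm E\Psi(\xi)-\mathrm E\Psi(\xi^0)|\le z^2\{\eta+o(1)\}+O(z^3/\sqrt n)\le\{2\eta+o(1)\}\log p .$$
One replicate changes $\Psi(\xi)$ by $O(z/\sqrt n)$, so the Efron–Stein inequality gives $\mathrm{Var}\,\Psi(\xi)=O(\log p)$. Hence, with probability tending to one,
$$\sum_{j\in S_1}e^{z\xi_j}\ge p^{1-\kappa+t^2-3\eta}.$$

By (A.4) and Chernoff's bound, the terms with $|\xi_j-z|>\varepsilon\sqrt{2\log p}$ have total expectation at most $p^{1-\kappa+t^2-\varepsilon^2+o(1)}$. This is negligible because $3\eta<\varepsilon^2$. Each remaining term is at most $p^{2t^2+2\varepsilon}$, so there are at least $p^{1-\kappa-t^2-3\varepsilon}$ of them. By the choice of $t$, all their indices are screened.

Together, the four steps bound the sum in (5.1) below by
$$\tfrac12p^{1-\kappa-t^2-3\varepsilon}-O_P(p^{1-\kappa-s+6\varepsilon})-o_P(p^{(1-s)/2+\varepsilon})$$
with probability tending to one. As $\varepsilon\downarrow0$, the first exponent tends to the left side of (5.2). That limit exceeds both $1-\kappa-s$ and $(1-s)/2$, which proves (ii). $\square$

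**Proof of Theorem 1.** Fix a tuning vector and any sequence of null laws. On the pilot event of Lemma 1, all means are $o(\delta)$. Lemma 2(i), applied conditionally, shows that the rejection probability tends to zero. Thus $\mathrm{Err}_{\rm I}(\varphi_i)\to0$ for each $i$. It follows that $N_n\to\infty$ and $\mathrm{Err}_{\rm I}(\varphi^*)\le1/N_n\to0$. $\square$

**Proof of Theorem 2.** Since $N_n\to\infty$, it suffices to find consistent single-level tests whose tuning vectors stay in a fixed finite set.

*Step 1: tuning.* By monotonicity, we may assume $K\ge K_0$. Choose $r\in(\mathrm{DB}(\kappa),r_*)$. There is a rational $s\in(0,1)$ satisfying (5.2): take $s$ near $4r$ if $r<1/4$, and near $1$ otherwise.

Choose $c\in(0,1)$ with $5c<r_*$ and $\sqrt{r_*-5c}-c>\sqrt r$. Then choose $\alpha$ with $\alpha^2K^4\le c$, and $\varepsilon<\min(\varepsilon_0,c,\kappa)$.

Cover the bounded range of the $r_j$ by a fine finite net of rational vectors. Some $u$ in the net then satisfies
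$$\sup_\lambda|G(\lambda)(u-r_j)|\le c\alpha \tag{A.6}$$
for $p^{1-o(1)}$ of the indices with $\mathcal I_j^K(r_j)\ge r_*$.

Define $f_j^0$, $v_j^0$ and $w_j^0$ as in Section 4, with $\mathbb P$ in place of the pilot distribution and $\lambda_l$ in place of $\hat\lambda_l$. These objects do not depend on $S$.

A step function in $\mathcal H_l$ with vector of values $a_l$ equals $a_l'\Pi(\lambda_l)\{\mathbf 1(y)-\pi(0,\lambda_l)\}$. The maximizer defining $\mathcal I_j^K(r_j)$ therefore gives a vector $a$ with $|a|_1\le K^2$. For the indices just selected,
$$v_j^0(K^2)\ge r_*-\alpha^2K^4-2c\alpha K^2\ge r_*-3c .$$

The function $v_j^0$ is nondecreasing with values in $[0,V]$. Hence one of the numbers $B=2^iK^2$, $0\le i\le\lceil2V/\tau\rceil$, satisfies $v_j^0(2B)-v^0_j(B)\le\tau/2$. By the pigeonhole principle, a single $B$ works for a set $J$ of $p^{1-o(1)}$ selected indices. The pair $(u,B)$ may vary with $n$, but only within a fixed finite set.

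*Step 2: stability of the weights.* Let $\mathbb Q\in H_a(S,\zeta_n)$, and work on the pilot event. Closeness to $\mathbb P$ and (4.1) give $\max_l|\hat\lambda_l-\lambda_l|\to0$. Consequently,
$$\max_j\sup_{|a|_1\le2B}|\hat f_j(a)-f_j^0(a)|\le\Delta_n\to0,$$
where $\Delta_n$ does not depend on $S$ or $\mathbb Q$. In particular, $J\subset\hat J$ for large $n$.

Let $\Phi_j$ be (4.2) with $f_j^0$ in place of $\hat f_j$. Its maximizer $w_j^0$ has positive entries. The first-order condition at $w_j^0$ and the concavity of $f^0_j$ give
$$\frac{\tau}{\log(2pK)}\mathrm{KL}(\hat w_j\|w_j^0)\le\Phi_j(w_j^0)-\Phi_j(\hat w_j)\le2\Delta_n .$$
Thus $\mathrm{KL}(\hat w_j\|w_j^0)=o(\log p)$, uniformly in $j$.

Write $w(D)$ for the total weight on the blocks in $D$. Call $j$ *clean* if $w_j^0(S\setminus\{j\})\le p^{-\varepsilon}$. For clean $j$, the data processing inequality gives
$$\hat w_j(S\setminus\{j\})\le\frac{\mathrm{KL}(\hat w_j\|w_j^0)+\log2}{\varepsilon\log p}=o(1).$$
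By Lemma 1(iii), every clean $j\in\hat J$ therefore has
$$\mu_j/\delta=\mathbf I(j\in S)\,\hat a_{jj}'G(\hat\lambda_j)r_j/\hat\sigma_j+o(1).$$

For $j\in J$ and large $n$, we have
$$\hat a_j'\hat b_j/\hat\sigma_j\ge\hat f_j(\hat a_j)^{1/2}\ge\sqrt{r_*-5c}.$$
Since $|\hat a_j|\le\hat\sigma_j/\alpha$, (A.6) shows that replacing $u$ by $r_j$ changes this ratio by at most $c$. Hence clean indices in $J\cap S$ have $\mu_j\ge\sqrt r\delta$. Clean indices outside $S$ have $|\mu_j|\le\eta\delta$.

*Step 3: counting.* By Markov's inequality, $j$ fails to be clean with probability at most $p^{-\kappa+\varepsilon}$. This event is independent of $\{j\in S\}$. With probability tending to one over $S$, at most $p^{1-\kappa+2\varepsilon}$ indices are thus in $S$ or not clean, and $J\cap S$ contains $p^{1-\kappa-o(1)}$ clean indices.

For such $S$, Lemma 2(ii) applies conditionally on the pilot sample, along any sequence of laws in $H_a(S,\zeta_n)$. This proves the theorem. $\square$

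**Proof of Theorem 3.** The hypothesis implies $\kappa>1/2$. Fix $r\in(r^*,\mathrm{DB}(\kappa))$, and choose $\alpha\in(0,\min\{1/2,\zeta/4\})$ with
$$(r^*+2\alpha)/(1-\alpha)^2+\alpha<r. \tag{A.7}$$
Choose an integer $W_0$ with $2\sum_{i\ge1}\rho(i)\min(1,2i/W_0)\le\alpha$. Large integers $W\ge W_0$ and $K\ge\max(K_0,1/\zeta)$ will be fixed below. Use the ordering in A2, let $C_l$ be the cell of $\mathcal C_K$ containing $y_l$, and write $\|\cdot\|$ for the $L^2(\mathbb P)$ norm.

*Step 1: a least favorable direction.* For a family $g=(g_l)$, put $\mathcal V(g)=\mathrm E\,\mathrm{Var}\{\sum_lg_l(y_l)\mid F\}$. For each $j$, maximize
$$2\,\mathrm E(g_jr_j'\dot\ell_{\psi,j})-\mathcal V(g)-\alpha\sum_l\|g_l\|^2$$
over centered $\mathcal C_K$-measurable functions $g_l$, $|l-j|\le2W$. Require $g_l\in\mathcal H_l$ only for $|l-j|\le W_0$.

Let $g$ be the maximizer and $v_j$ the maximum. Put
$$h=\sum_lg_l-\mathrm E\Big(\sum_lg_l\,\Big|\,F\Big),\qquad h_l=\mathrm E(h\mid C_l).$$
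The first-order conditions give
$$v_j=\mathrm E(g_jr_j'\dot\ell_{\psi,j})=\|h\|^2+\alpha\sum_l\|g_l\|^2,\qquad h_l+\alpha g_l=\bar\chi_l . \tag{A.8}$$
Here $\bar\chi_l=\mathrm E(\chi_l\mid C_l)$ and
$$\chi_l=\mathbf I(l=j)\,r_j'\dot\ell_{\psi,l}+t_l'\dot\ell_{\lambda,l},$$
with Lagrange multipliers $t_l$ that vanish for $|l-j|>W_0$.

From (A.8), $v_j\le C/\alpha$ and $\|\bar\chi_l\|\le2\sqrt{v_j}$. The lower bound on the information of the cells then bounds $|t_l|$. These bounds do not depend on $K$ or $W$. For fixed $K$ and $W$, the functions $g_l$ and $h$ are also uniformly bounded.

*Step 2: $v_j\le r^*+2\alpha$ for all but $o(p^\kappa)$ indices.* We use the IMS localization device [see Simon (1983)]. Let $\vartheta_l=(\pi/2)\min(1,|l-j|/W_0)$ and $\tilde g^{(j)}_l=g_l\cos\vartheta_l$. Then $\tilde g^{(j)}_l\in\mathcal H_l$ for every $l$, and $\tilde g_j^{(j)}=g_j$. By A2(i) and the choice of $W_0$,
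$$\begin{aligned}\mathcal V(g\cos\vartheta)+\mathcal V(g\sin\vartheta)&=\sum_{l,l'}\cos(\vartheta_l-\vartheta_{l'})\,\mathrm E\,\mathrm{Cov}(g_l,g_{l'}\mid F)\\&\le\mathcal V(g)+\alpha\sum_l\|g_l\|^2=v_j .\end{aligned}$$
So $\mathcal V(\tilde g^{(j)})\le v_j$.

It remains to remove the conditional mean $m_j=\mathrm E(\sum_l\tilde g_l^{(j)}\mid F)$. This is a linear combination, with bounded coefficients, of a bounded number of the variables in A2(ii). The indices can therefore be split into a bounded number of classes, within each of which $\|m_j-m_{j'}\|^2\le\alpha$.

Discard the classes with fewer than $\log p$ members. For $j$ in a remaining class, let $\bar g$ be the average of $\tilde g^{(j')}$ over that class. Then $\sum_l\|\bar g_l\|_\infty=O(1)$ and $\max_l\|\bar g_l\|_\infty=o(1)$. By A2(i), $\mathcal V(\bar g)=o(1)$.

The family $\tilde g^{(j)}-\bar g$ is admissible for $\mathcal I_j^{K'}$, for some constant $K'$. Evaluating (3.1) there gives
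$$\mathcal I_j^{K'}(r_j)\ge2v_j-(v_j+\alpha)-o(1).$$
The claim follows from the hypothesis of the theorem. Call the indices with $v_j\le r^*+2\alpha$ *regular*.

*Step 3: the null law.* Generate a replicate from $\mathbb Q_0$ as follows.

(a) Draw $F$. Divide the edges $(l,l+1)$, $l\in\mathbb Z$, into consecutive groups of $W$. Independently cut one uniformly chosen edge in each group.

(b) The cuts split $\{1,\dots,p\}$ into segments of length at most $2W$. Given $F$ and the cuts, draw the labels $(C_l)$ of each segment from their conditional law under $\mathbb P$, independently across segments.

(c) Independently for each $l$, with probability $\alpha$ replace the label by a draw from $\pi_l=\pi(0,\lambda_l)$.

(d) Independently for each $l$, draw $y_l$ from $P_l$ conditioned on its label.

The margins of $\mathbb Q_0$ are exactly the $P_l$. Two indices at distance $i$ are separated by a cut with probability at most $i/W$. So the bivariate probabilities of unions of cells differ from those under $\mathbb P$ by at most $2\alpha+\sup_i\min\{i/W,\rho(i)\}$. This is less than $3\zeta/4$ for large $W$.

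*Step 4: planting a signal with exact margins.* For a regular $j$, put
$$\theta_l'=\big(\delta r_j\mathbf I(l=j),\ \lambda_l+\delta t_l\big).$$
By A2, these nuisance values lie in $\Lambda$ for large $n$. Let $D$ be the segment containing $j$, and change the construction in three places.

- In (b), multiply the conditional law on $D$ by $1+\delta\,\mathrm E(h\mid F,C_D)/(1-\alpha)$.
- In (c), for $|l-j|\le2W$, draw the replacement from $\pi_l+\alpha^{-1}\{\pi(\theta'_l)-\pi_l-\delta\,\mathbf I(l\in D)\,\pi_lh_l\}$, where $\pi_lh_l$ is the cellwise product.
- In (d), use $P_{\theta'_l}$ in place of $P_l$.

These are probability distributions for large $n$. Given the cuts, the label of $l$ after (b) has law $\pi_l\{1+\delta\mathbf I(l\in D)h_l/(1-\alpha)\}$. After (c), it therefore has law $\pi(\theta_l')$. Hence $y_l$ has law exactly $P_{\theta_l'}$.

Let $R_j$ be the likelihood ratio of this construction to the null construction, with all intermediate variables revealed. It has conditional mean one given $F$. It is a product of a bounded number of factors. Those from (b) and (c) are $1+O(\delta)$, and those from (d) are independent given the labels.

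By A1, $R_j=1+\delta\sigma_j+o(\delta)$ in conditional $L^2$, uniformly in $j$ and $F$, and the variables $\sigma_j^2$ are conditionally uniformly integrable. The scores of the successive draws are orthogonal. In (c), the score of a replacement is $g_l$ if $l\in D$, by (A.8), and is $\bar\chi_l/\alpha$ otherwise. Therefore
$$\mathrm E\sigma_j^2\le\frac{\|h\|^2}{(1-\alpha)^2}+\alpha\sum_l\|g_l\|^2+\sum_{|l-j|\le W_0}\Big\{\frac{W_0}{\alpha W}\|\bar\chi_l\|^2+\|\chi_l-\bar\chi_l\|^2\Big\}.$$
By the bounds in Step 1, we can fix $W$ and $K$ so large that the last sum is at most $\alpha$. Then $\mathrm E\sigma_j^2$ is at most the left side of (A.7).

Call $S$ *admissible* if all its members are regular and all its gaps exceed $24W$. Since $\kappa>1/2$, this has probability tending to one. For admissible $S$, plant a signal at every $j\in S$, and call the resulting law $\mathbb Q_S$. The changes affect disjoint sets of coordinates. So the margins remain exact, and the likelihood ratio is $\prod_{j\in S}R_j$.

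Given $F$, the null construction can be driven by independent random seeds attached to the indices. Both $y_j$ and $R_j$ then use only seeds within distance $6W$ of $j$. At most two planted signals thus affect any bivariate law, and they change it by $O(\delta)$. Hence $\mathbb Q_S\in H_a(S,\zeta)$ for large $n$.

*Step 5: indistinguishability.* Take $q=2$ if $r\le1/4$, and $q=r^{-1/2}$ otherwise. Since $r<\mathrm{DB}(\kappa)$, we have $q\in(1,2]$ and
$$\gamma_n=p^{\,1-q\kappa+q(q-1)r}\to0 .$$

For $x\ge0$, the quadratic Taylor expansion of $x^q$ at $1$ has remainder at most $C\min(|x-1|^2,|x-1|^3)$. Uniform integrability therefore gives
$$\mathrm E(R_j^q\mid F)=1+\tfrac12q(q-1)\delta^2\{\mathrm E(\sigma_j^2\mid F)+o(1)\}.$$

Let $L_j$ be the product of $R_j$ over the $n$ replicates. The variables $\mathrm E(\sigma_j^2\mid F)$ are uniformly bounded. Apply Hoeffding's inequality and a union bound, using $\log p=o(n)$ and the strict inequality (A.7). With probability tending to one,
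$$\mathrm E(L_j^q\mid F_1,\dots,F_n)\le p^{q(q-1)r}\qquad\text{for all regular }j .$$
Condition on such $F_1,\dots,F_n$. The $L_j$ are then $12W$-dependent with mean one. Put
$$\bar L_j=L_j\mathbf I(L_j\le p^\kappa),\qquad \bar L=\mathrm E_S\Big\{\mathbf I(S\text{ admissible})\prod_{j\in S}\bar L_j\Big\}.$$
The moment bound gives
$$1-\mathrm E\bar L_j\le\gamma_np^{\kappa-1},\qquad \mathrm E\bar L_j^2\le V_n:=\gamma_np^{2\kappa-1}.$$
The first inequality implies $\mathrm E\bar L\ge P(S\text{ admissible})-\gamma_n\to1$.

For the second moment, let $S'$ be an independent copy of $S$. If both are admissible, the pairs $(j,j')\in S\times S'$ with $|j-j'|\le12W$ form a matching. The expectation of $\prod_{S}\bar L_j\prod_{S'}\bar L_{j'}$ factors over these pairs and the unmatched indices. Each pair contributes at most $V_n$, and each unmatched index at most one.

There are at most $p(24W+1)$ possible pairs, and a given matching of $i$ pairs occurs with probability at most $p^{-2\kappa i}$. Summing over matchings gives
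$$\mathrm E\bar L^2\le(1+p^{-2\kappa}V_n)^{p(24W+1)}\le e^{(24W+1)\gamma_n}\to1 .$$

Thus $\bar L\to1$ in probability under the null construction. Since $\bar L$ is at most the likelihood ratio of the mixture over admissible $S$, every test satisfies
$$\mathrm{Err}_{\rm I}(\varphi)+\mathrm{Err}_{\rm II}(\varphi,\zeta)\ge\mathrm E\{\varphi+(1-\varphi)\bar L\}\ge\mathrm E\min(1,\bar L)\to1 .$$
A diagonal argument gives the assertion for some $\zeta_n\to0$. $\square$

**Proof of Corollaries 1 and 2.** For Corollary 1, let $g_j$ be $r_j'$ times the efficient score for $\psi$ in the model for $\mathbf 1(y)$, and let the other $g_l$ vanish. For fixed $K$, this function is uniformly bounded, so it is admissible for $\mathcal I_j^{K'}$ with $K'$ constant. Its value in (3.1) converges to $r_j'\tilde I(\lambda_j)r_j$ as $K\to\infty$, uniformly in $j$. Theorem 2 now applies with a slightly smaller $r_*$.

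For Corollary 2(i), some finitely supported family of step functions has value above $\mathrm{DB}(\kappa)$ in (3.1). By stationarity, its translates serve for all but a bounded number of indices $j$, and Theorems 1 and 2 apply. For part (ii), $\mathcal I_j^K(r)\le\mathcal I(r)$ for all $j$ and $K$, and Theorem 3 applies. $\square$
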